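# Assaying the Gold: Minimax Rates of the Nelder-Mead Algorithm in One Variable

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the worst-case convergence rate of the Nelder-Mead algorithm on strictly unimodal functions of one variable. The golden-section variant of Nazareth and Tseng has exact rate $0.6180\ldots$ per iteration, against $0.7071\ldots$ for the standard coefficients, but it is not optimal. Among all constant coefficients with isometric reflection, the best rate is the root $0.5897\ldots$ of $2\tau^3+\tau=1$, and the optimal expansion and inside-contraction coefficients are unique. If all the coefficients may depend on the earlier moves, the best rate is $0.4655\ldots$, the inverse square of the supergolden ratio. In that case an analogue of Kiefer's minimax theorem holds, with Narayana's sequence in place of Fibonacci's. All the lower bounds hold already for infinitely differentiable, strictly convex functions.

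**Key Words.** Nelder-Mead algorithm, golden-section search, unimodal function, worst-case rate, lower bound.

## 1 Introduction

Consider locating the minimum point of a strictly unimodal function of one variable by comparing function values. Kiefer [3] showed that Fibonacci search is minimax optimal for this problem, and golden-section search has the same asymptotic rate. The Nelder-Mead (NM) algorithm [9] also uses only comparisons, but its coefficients for reflection, expansion and contraction were chosen by experiment.

In two variables the NM algorithm can fail on strictly convex functions [7], although a version without expansions converges when the Hessian is positive definite and the level sets are bounded [4]. In one variable, Lagarias, Reeds, Wright and Wright [5] proved convergence on strictly convex functions with bounded level sets. For isometric reflection they also proved $M$-step linear convergence, by studying which sequences of moves can occur. Han and Neumann [2] studied rates on the function $x^Tx$. Nazareth and Tseng [8] chose the coefficients so that the trial points imitate golden-section search. They proved that this variant, called NM-GS, converges linearly on unimodal functions, and their argument gives a rate of at most $0.786\ldots$ per iteration. These results do not say whether the golden coefficients are better than the standard ones, or whether others are better still. The survey [6] calls the variant "clever, though perhaps superfluous".

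In this paper we answer both questions for the worst case in one variable. NM-GS is strictly faster than the standard algorithm. It can itself be improved, and we find the best constant coefficients with isometric reflection. We also find the best rate obtainable when the coefficients depend on the earlier moves, and it is strictly worse than that of golden-section search. For constant coefficients with non-isometric reflection we obtain only bounds. We know of no earlier minimax result for the NM coefficients.

Throughout, $\mathcal U$ is the class of functions $f:\Re\to\Re$ that are strictly decreasing on $(-\infty,x^*]$ and strictly increasing on $[x^*,\infty)$ for some $x^*$. Its strictly convex $C^\infty$ members form the class $\mathcal C$. We write $\{f<t\}$ for $\{x:f(x)<t\}$ and $|B|$ for the length of an interval $B$.

## 2 Fibonacci Search and Three Constants

Let $F_1=F_2=1$ and $F_j=F_{j-1}+F_{j-2}$. Suppose an interval is known to contain $x^*$ and one interior point has been evaluated. By Kiefer's theorem [3], $2k$ further evaluations can be guaranteed to shorten the interval by a factor of at most $F_{2k+2}$, and this factor can be approached if the first point is well placed. The rate per two evaluations is thus $\alpha^2$, where
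$$\alpha=(\sqrt5-1)/2=0.61803\ldots.$$
We use this only as a benchmark.

Two other constants govern the NM algorithm. They are the real roots
$$\tau=0.58975\ldots\ \text{ of }\ 2\tau^3+\tau=1,\qquad \psi=1.46557\ldots\ \text{ of }\ \psi^3=\psi^2+1.$$
The number $\psi$ is known as the supergolden ratio. It is the growth rate of Narayana's sequence
$$N_0=N_1=N_2=1,\qquad N_j=N_{j-1}+N_{j-3},$$
and $N_j\le\psi^j$ by induction.

## 3 The Generic Nelder-Mead Algorithm in One Variable

We specialize the generic algorithm of [8] to one variable. Its coefficients $-\mu_{ic},\mu_{oc},\mu_r,\mu_e$ are written here as $c,o,r,e$. They satisfy
$$0<c<1,\qquad 0<o<r<e. \tag{1}$$
The reflection is *isometric* if $r=1$. A simplex consists of a best vertex $b$ and a worst vertex $a$. Put $x[\mu]=b+\mu(b-a)$, $x_r=x[r]$ and $x_e=x[e]$.

**Algorithm 1.** *Choose $a\ne b$ with $f(b)\le f(a)$. For $k=0,1,\ldots$, let $x^{(k)}=b$, choose coefficients satisfying (1), evaluate $f(x_r)$, and make one of six moves.*

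1. **Expand or reflect**, *if $f(x_r)<f(b)$. If $f(x_e)\le f(x_r)$, replace $(a,b)$ by $(b,x_e)$ (move $E$). Otherwise replace it by $(b,x_r)$ (move $R$).*
2. **Contract outside**, *if $f(b)\le f(x_r)<f(a)$. If $f(x[o])<f(b)$, replace $(a,b)$ by $(b,x[o])$ (move $O_1$). Otherwise replace it by $(x[o],b)$ (move $O_0$).*
3. **Contract inside**, *if $f(x_r)\ge f(a)$. If $f(x[-c])<f(b)$, replace $(a,b)$ by $(b,x[-c])$ (move $I_1$). Otherwise replace it by $(x[-c],b)$ (move $I_0$).*

**Note 1:** For $f\in\mathcal U$, the value at a point strictly between two others is less than the larger of their values. Hence the acceptance tests for contractions in [8] always succeed, and we have omitted the shrink step. Each iteration uses two evaluations. Ties after a contraction favor the older vertex, as in [5].

**Note 2:** A *rule* assigns coefficients satisfying (1) to each finite sequence of earlier moves. The standard algorithm is the constant rule $(c,o,r,e)=(\frac12,\frac12,1,2)$. NM-GS is the constant rule $(\alpha^2,\alpha,1,1/\alpha)$.

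**Note 3:** The *rate* of a rule is
$$\kappa=\sup\ \limsup_{k\to\infty}|x^{(k)}-x^*|^{1/k},$$
where the supremum is over all $f\in\mathcal U$ and all initial simplices. Let $\kappa^\circ$ be the same supremum over $f\in\mathcal C$, so that $\kappa^\circ\le\kappa$. We prove upper bounds for $\kappa$ and lower bounds for $\kappa^\circ$.

## 4 Assaying the Gold

Golden-section search is analyzed by following one interval, and treating the rescaled interval as a dynamical system is a familiar device [10]. Algorithm 1 compares trial values with both $f(b)$ and $f(a)$, so we follow two intervals.

At each iteration, translate and if necessary reverse the line so that $b=0$ and $a=-s<0$. A *state* is a quadruple $(s,\ell,v,u)$ with $0<\ell\le s$ and $0<v\le u\le\infty$. It is *finite* if $u<\infty$. It determines the intervals
$$B=(-\ell,v),\qquad H=[-s,u),$$
which we regard as subsets of the original line. We call $B$ the *bracket*. The state is *valid* for $f$ if
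$$\{f<f(b)\}\subset B,\qquad \{f<f(a)\}\subset H.$$
In that case $x^*\in B$. The initial state $(s,s,\infty,\infty)$ is always valid.

Table 1 defines when a move is *allowed* and gives the *successor* state, in the coordinates of the new simplex.

| Move | Allowed if | $s'$ | $\ell'$ | $v'$ | $u'$ |
|---|---|---|---|---|---|
| $E$ | $es<v$ | $es$ | $es-rs$ | $v-es$ | $v-es$ |
| $R$ | $rs<v$ | $rs$ | $rs$ | $\min\{v,es\}-rs$ | $v-rs$ |
| $O_1$ | $rs<u,\ os<v$ | $os$ | $os$ | $\min\{v,rs\}-os$ | $\min\{v,rs\}-os$ |
| $O_0$ | $rs<u$ | $os$ | $\min\{v,os\}$ | $\ell$ | $s$ |
| $I_1$ | $cs<\ell$ | $cs$ | $cs$ | $\ell-cs$ | $\ell-cs$ |
| $I_0$ | always | $cs$ | $\min\{\ell,cs\}$ | $\min\{v,rs\}$ | $\min\{u,rs\}$ |

Table 1: The six moves.

**Lemma 1.** *If a state is valid for $f\in\mathcal U$, then the move made by Algorithm 1 is allowed and the successor is valid for $f$.*

**Proof.** We use the following consequence of unimodality: if $p\ne q$ and $f(p)\le f(q)$, then $\{f<f(q)\}$ lies strictly on the same side of $q$ as $p$. Let $a',b'$ be the new vertices.

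In moves $O_0$ and $O_1$ we have $f(x_r)<f(a)$, so $rs<u$.

In moves $E,R,O_1,I_1$ we have $a'=b$. Hence $\{f<f(a')\}$ contains $b'$, lies in $B$, and lies on the same side of $0$ as $b'$. This gives the remaining conditions for being allowed. Moreover, $\{f<f(b')\}$ lies to the right of $x_r$ after $E$ and to the left of $x_e$ after $R$, while $\{f<f(a')\}$ lies to the left of $x_r$ after $O_1$. These facts give the four corresponding rows.

In moves $O_0$ and $I_0$ we have $b'=b$. The set $\{f<f(a')\}$ lies in $(-s,os)$ and in $(-cs,\min\{u,rs\})$, respectively. The set $\{f<f(b)\}$ lies in the intersection of this interval with $B$. ∎

The constant rules that we analyze are
$$c=\lambda^2,\qquad o\in\{\lambda,\lambda^2\},\qquad r=1,\qquad e=1/\lambda. \tag{2}$$
NM-GS is the case $o=\lambda=\alpha$. The choice $o=\lambda^2$ satisfies $o=rc$, as in the original NM algorithm. Section 6 establishes the following.

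- The rule (2) has rate exactly $\lambda$ for $\tau\le\lambda\le\alpha$ (Theorem 1).
- No constant rule with $r=1$ has rate below $\tau$ (Theorem 2).
- The least rate over all rules is $\psi^{-2}$ (Theorem 3).

## 5 Worst-Case Functions

Lower bounds require a converse of Lemma 1. We begin with a one-dimensional case of the classical problem of finding a convex function with prescribed level sets (see Fenchel [1]).

**Lemma 2.** *Let $J_k=[y_k,z_k]$, $k\ge0$, satisfy $J_{k+1}\subset\operatorname{int}J_k$ and $\bigcap_kJ_k=\{x^*\}$. Then some $f\in\mathcal C$ with minimum point $x^*$ has every $J_k$ as a sublevel set.*

**Proof.** Take a $C^\infty$ function $h$ that vanishes on $(-\infty,0]$ and has $h''>0$ on $(0,\infty)$. Put
$$h_k(x)=\frac{h(x-z_{k+1})}{h(z_k-z_{k+1})},\qquad \tilde h_k(x)=\frac{h(y_{k+1}-x)}{h(y_{k+1}-y_k)}.$$
Choose positive $t_0,t_1,\ldots$ successively so small that $\sum t_jh_j$ and $\sum t_j\tilde h_j$ converge absolutely in every $C^m$ norm on bounded intervals, and
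$$t_j\max\{h_j(z_0),\tilde h_j(y_0)\}\le2^{-j-1}t_k\qquad(k<j).$$
The map $(w_k)\mapsto\big(t_k-\sum_{j>k}w_jh_j(z_k)\big)$ sends the box $0\le w_k\le t_k$ into itself and is a contraction in the norm $\sup_k|w_k|/t_k$. Its fixed point satisfies $w_k\ge t_k/2$ and $\sum_jw_jh_j(z_k)=t_k$. Obtain $\tilde w_k$ in the same way from the $\tilde h_j$ and $y_k$. Then $f=\sum_j(w_jh_j+\tilde w_j\tilde h_j)$ is $C^\infty$, nonnegative and zero at $x^*$. It has $f''>0$ away from $x^*$, and $f(y_k)=f(z_k)=t_k$. ∎

Fix a rule. To *trim* a state is to replace $\ell,v,u$ by strictly smaller positive numbers, keeping $v\le u$. A *play* is a sequence of states obtained from the initial state by allowed moves, in which any state may be trimmed. Its vertices and intervals after $k$ moves (and any trimming) are denoted $a_k,b_k,B_k,H_k$. A function *generates* the play if Algorithm 1 makes the moves of the play on it and all the states are valid for it.

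**Lemma 3.** *(a) For every play of $m$ moves and every $\hat x\in B_m\setminus\{b_m\}$, some $f\in\mathcal C$ with minimum point $\hat x$ generates the play.*

*(b) Suppose an infinite play has infinitely many trimmings, changes its best vertex infinitely often, and has $|B_k|\to0$. Then some $f\in\mathcal C$ generates it.*

**Proof.** In the coordinates of iteration $k$, let $G_k=(-s,\min\{u,rs\})$ if the move is $I_0$ or $I_1$, and let $G_k=(-s,u)$ otherwise. Table 1 gives
$$B_{k+1}\subset B_k,\qquad H_{k+1}\subset G_k,\qquad\text{and}\quad H_{k+1}\subset B_k\ \text{ if }a_{k+1}=b_k. \tag{3}$$
We choose compact intervals $J_k\subset\{a_k\}\cup G_k$ with endpoint $a_k$. We require that $\operatorname{int}J_k$ contain $J_{k+1}$ and $b_k$, and also $x_r$ if the move is $O_0$ or $O_1$. By (3), such a $J_k$ can be chosen once $J_{k+1}\subset H_{k+1}$ is known.

In case (a), first take $J_{m+1}\subset B_m$ with endpoint $b_m$ and with $\hat x$ in its interior. Take $J_m\subset H_m$ with endpoint $a_m$ and with $J_{m+1}$ in its interior. Choose $J_{m-1},\ldots,J_0$ backwards, and let $J_{m+2},J_{m+3},\ldots$ shrink strictly to $\hat x$.

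In case (b), whenever state $k+1$ was trimmed, the closure of $H_{k+1}$ is a compact subset of $G_k$. Choose $J_k$ using this closure in place of $J_{k+1}$, and fill in the other indices backwards. The $J_k$ shrink to a point by the last inclusion in (3).

In both cases take $f$ from Lemma 2. Then
$$f(b_k)<f(a_k),\qquad \{f\le f(a_k)\}=J_k\subset H_k,\qquad \{f\le f(b_k)\}\subset B_k. \tag{4}$$
For the last inclusion, either $b_k=a_{i+1}=b_i$ for some $i\ge k$, and then $J_{i+1}\subset B_i\subset B_k$, or we are in case (a) and $b_k=b_m$.

It remains to check that Algorithm 1 makes the prescribed move at iteration $k$.

- For $I_0$ and $I_1$, we have $x_r\notin J_k$, so $f(x_r)>f(a_k)$.
- For $O_0$ and $O_1$, we have $x_r\in\operatorname{int}J_k$ and $x_r\notin H_{k+1}$, so $f(a_k)>f(x_r)>f(a_{k+1})\ge f(b_k)$.
- For $R$, (4) gives $f(x_r)<f(b_k)$, and $x_e\notin B_{k+1}$ gives $f(x_e)>f(x_r)$.
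- For $E$, (4) gives $f(x_e)<f(b_k)$, hence $f(x_r)<f(b_k)$. Also $x_r\notin B_{k+1}$ gives $f(x_r)>f(x_e)$.

After a contraction, (4) also gives the prescribed order of the new vertices. ∎

**Lemma 4.** *Let $0<\lambda<1$. Suppose that for every finite play ending in a finite state there is $\gamma>0$ such that, for infinitely many $m$, the play can be continued by $m$ moves to a state with $\ell+v\ge\gamma\lambda^m$. Then some run on some $f\in\mathcal C$ has $\limsup_k|x^{(k)}-x^*|^{1/k}\ge\lambda$. In particular, $\kappa^\circ\ge\lambda$.*

**Proof.** Trim the initial state and build a play in stages $j=1,2,\ldots$. At stage $j$, continue the play to a time $k\ge j$ with $(|B_k|/3)^{1/k}>\lambda-1/j$. Pick $\hat x\in B_k$ with $|\hat x-b_k|>|B_k|/3$. By Lemma 3(a), some $g\in\mathcal C$ with minimum point $\hat x$ generates the play so far.

If the iterates on $g$ do not converge to $\hat x$, then $g$ is the required function. Otherwise continue the play with the moves made on $g$, which are allowed by Lemma 1, until $|b_m-b_k|>|B_k|/3$. Then trim so that $|B_m|<1/j$ and every point of $B_m$ is farther than $|B_k|/3$ from $b_k$.

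If all stages are completed, Lemma 3(b) gives a function $f$ whose minimum point lies in every bracket. At the time $k$ of stage $j$, it satisfies $|x^{(k)}-x^*|^{1/k}>\lambda-1/j$. ∎

## 6 Rates of Convergence

By Lemmas 1 and 4, it now suffices to study Table 1. Write $L=\ell/s$, $V=v/s$ and $U=u/s$. Words of moves are read from left to right.

Consider first a constant rule with $r=1$. From any state, repeating $I_0$ leads to a state with $L=1$ and $V=U=1/c$, which we call the *base state*. A *cycle* is a word that can be repeated forever, starting from some state reachable from the base state, with $V$ bounded away from zero at the ends of the repetitions. Its *factor* is the number by which one repetition multiplies $s$. Lemma 4 gives
$$\kappa^\circ\ge p^{1/m}\quad\text{for every cycle with $m$ moves and factor } p<1. \tag{5}$$

Cycles are checked with the following consequences of Table 1.

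- $E$ needs $V>e$ and gives $V'=V/e-1$.
- $R$ needs $V>1$ and gives $V'=\min\{V,e\}-1$.
- $I_0$ gives $V'=\min\{V,1\}/c$.
- $I_1$ is allowed at the base state and directly after $R$, and then gives $V'=1/c-1$.
- Directly after $E$, the move $I_1$ needs $1-1/e>c$ and gives $V'=(1-1/e)/c-1$.

For example, $RI_1$ is a cycle with factor $c$ if $c<1/2$.

**Theorem 1.** *(a) The standard rule has $\kappa=\kappa^\circ=2^{-1/2}$.*

*(b) For $\tau\le\lambda\le\alpha$, the rule (2) has $\kappa=\kappa^\circ=\lambda$. On any $f\in\mathcal U$, any $m$ consecutive iterations after the first contraction multiply the length of the simplex by at most $\lambda^{m-3}$. In particular, NM-GS has rate exactly $\alpha$.*

**Proof.** A contraction must occur. Otherwise $b$ would move in one direction by steps of nondecreasing length with $f(b)$ always decreasing, which is impossible for $f\in\mathcal U$.

(a) After any contraction, $V\le U\le2$. So $E$ is not allowed, and $R$ gives $U\le1$, which forces a contraction. Thus $s$ is at least halved every two iterations, while $|B|\le3s$. Conversely, $RI_0$ is a cycle with factor $1/2$.

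(b) The cycle $RI_1$ gives $\kappa^\circ\ge\lambda$. For the upper bound, note that for $\lambda\in[\tau,\alpha]$,
$$1-\lambda\le2\lambda^3,\qquad \tfrac13<\lambda^2<\tfrac12,\qquad 2\lambda-1<0.24<2\lambda^4.$$
Define four types of state:

- type 3: $V\le\lambda^{-2}$;
- type 2: $V\le2$;
- type 1: $V\le2\lambda^2$ and $U\le1$;
- type 0: $U\le2\lambda-1$ and $L\le1-\lambda$.

Each move multiplies $s$ by $\lambda^d$, where $d=-1$ for $E$, $d=0$ for $R$, $d\in\{1,2\}$ for outside contractions, and $d=2$ for inside contractions. We claim that a state of type $j$ is followed by a state of some type $j'\le j+d-1$.

Every contraction gives $V'\le\lambda^{-d}$, hence type $d+1$. This proves the claim for contractions when $j\ge2$. The other cases are as follows.

- If $j=3$, then $R$ gives $V'\le1/\lambda-1\le2$, which is type 2. The move $E$ gives $V'=U'\le1/\lambda-1\le2\lambda^2$, which is type 1.
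- If $j=2$, then $R$ gives $V'\le1/\lambda-1\le2\lambda^2$ and $U'\le1$, which is type 1. The move $E$ gives $U'\le2\lambda-1$ and $L'=1-\lambda$, which is type 0.
- If $j=1$, only inside contractions are allowed. They give $V'\le\max\{2,\lambda^{-2}-1\}=2$, which is type 2.
- If $j=0$, again only inside contractions are allowed. The move $I_0$ gives $U'\le(2\lambda-1)/\lambda^2\le2\lambda^2$, and $I_1$ gives $U'\le(1-\lambda)/\lambda^2-1\le2\lambda-1$. Both successors are of type 1.

Summing over $m$ iterations gives $\sum d\ge m-3$. Since $|B|\le(1+\lambda^{-2})s$ for all four types, $\kappa\le\lambda$. ∎

The upper bound in (a) is essentially contained in the analysis of move sequences in [5]. The proof of (b) fails for $\lambda<\tau$, where $1-\lambda>2\lambda^3$. The next theorem shows that no other choice of $c,o,e$ does better.

**Theorem 2.** *Every constant rule with $r=1$ has $\kappa^\circ\ge\tau$, and the inequality is strict unless $c=\tau^2$ and $e=1/\tau$. Thus the least rate of such a rule is $\tau$, attained by (2) with $\lambda=\tau$.*

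**Proof.** In this proof $\lambda=0.59>\tau$, so that
$$\lambda^2=0.3481,\quad \lambda^3=0.205379,\quad \lambda^4<0.1212,\quad \lambda^5<0.0715,\quad \lambda^6<0.0422.$$
We may assume $\kappa^\circ<\lambda$. By Lemma 4 this has two consequences.

(C) Every cycle with $m$ moves has factor less than $\lambda^m$.

(S) There is a finite state $\sigma$ with $v=1$ from which every allowed word of $m\ge1$ moves ends with $v<\lambda^m$.

Indeed, if (S) failed then, by scaling, every finite state would admit a nonempty word multiplying $v$ by at least $\lambda^m$, where $m$ is its length. Concatenating such words would verify the hypothesis of Lemma 4.

Put $t=ce$ and $C=1/c-1$. Every cycle below that ends in $I_1$ starts and ends at $V=C$. Starting from the base state, we also see that for $j\ge0$,
$$EI_0^{\,j+1}\ \text{ is a cycle with factor } tc^j\ \text{ if }\ t(1+c^j)\le1. \tag{6}$$

*Step 1: $c<\lambda^2$.* The cycle $I_0$ gives $c<\lambda$. If $c<1/2$, the cycle $RI_1$ gives the claim. Suppose $c\ge1/2$, so that $tc^2>c^3\ge1/8>\lambda^4$. We have $C>c^2$, so $RI_0^3$ would be a cycle with factor $c^3$ if $e\ge1+c^2$. Hence $e<1+c^2$ and $t<\lambda(1+\lambda^2)<0.8$. By (C) and (6) with $j=2$, we have $t>1/(1+c^2)>0.74$. But $t(1+c^3)<1$, so (6) with $j=3$ gives a cycle with factor $tc^3>0.09>\lambda^5$. This contradicts (C).

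*Step 2: if $e\ge1.2$, then $t<\lambda^3$ or $t>1/2$.* If $t\le1/2$, then (6) with $j=0$ gives $t<\lambda^2$. Hence $c+2t=t(2+1/e)<1$, that is, $C>2e$. So $ERI_1$ is a cycle, and $t<\lambda^3$.

*Step 3: if $e>2$, then $c<\lambda^3$.* If $c<1/3$, then $R^2I_1$ is a cycle and the claim follows. If $1/3\le c<\lambda^2$, then $1.87<C\le2$, and $RI_0$ takes $V=C$ to $V>2$. So $RI_0R^2I_1$ is a cycle with factor $c^2\ge1/9>\lambda^5$, contradicting (C).

*Step 4: first properties of $\sigma$.* From now on $s$ is the length of the simplex at $\sigma$. Applying (S) to $I_0$ gives $s<\lambda$, so $R$ is allowed. Applying it to $RI_1$ gives
$$s(1-c)<\lambda^2,\qquad\text{hence}\quad s<0.534. \tag{7}$$
If $es<1$, the word $E$ gives $es>1-\lambda>\lambda^2$, and $EI_0$ gives $\min\{es,1-es\}<\lambda^2$. So in all cases
$$es>1-\lambda^2=0.6519. \tag{8}$$
By (7) and (8), $e>1.2$, and Step 2 applies.

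*Step 5: $s\ge1/2$.* Suppose not. Then $RO_0$ is allowed from $\sigma$ and ends with $v=s$. So $s<\lambda^2$, and $e>1.87$ by (8). We consider two cases.

Case (i): $e\le2$. If $t<\lambda^3$, then $RI_0E$ is allowed from $\sigma$ and ends with
$$v=(e-1-t)s>1-2\lambda^2-\lambda^5>0.23>\lambda^3,$$
contradicting (S). Hence $t>1/2$. Since $t(1+c)<2\lambda^2(1+\lambda^2)<1$, (6) with $j=1$ gives $ct<\lambda^3$. It follows that $t^2<2\lambda^3$ and $c^2<\lambda^3/1.87$. So $t<0.641$ and $c<1/3$, whence $C>2\ge e$.

From any state with $V\ge e$, the word $RI_0E$ is allowed and gives $V=W$, where $W=(e-1)/t-1$. Here $W>c$, because $e-1>0.87>t+ct$.

- If $t\le0.555$, then $e>1+t+t^2$, so $W>t$ and a further $I_0$ restores $V\ge e$. Thus $RI_0EI_0$ is a cycle with factor $t^2/e>1/8>\lambda^4$.
- If $t>0.555$, we use that a further $I_0$ gives $V>1$. Thus $RI_0EI_0RI_1$ is a cycle with factor $t^3/e^2>0.0427>\lambda^6$.

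Both contradict (C).

Case (ii): $e>2$. Then $c<\lambda^3$ by Step 3. Put $T=\min\{1,es\}$. We have $T>0.6519$ and $js<T\le(j+1)s$ for some integer $j\ge2$. The word $R^j$ is allowed from $\sigma$ and ends with $v=T-js$. Applying (S) to $R^jI_1$ gives $s(1-c)<\lambda^{j+1}$. If $j\ge3$, then
$$T<\frac{(j+1)\lambda^{j+1}}{1-\lambda^3}\le\frac{4\lambda^4}{1-\lambda^3}<0.62,$$
which is false. So $j=2$, $s<0.26$, $T=es<1$ and $e\le3$.

Applying (S) to $R^2I_0$ gives $T-2s<\lambda^3$, so $s>0.223$. Since $c>1-\lambda^3/s$,
$$t>0.6519\,(s-\lambda^3)/s^2>0.23.$$
The last inequality holds at $s=0.223$, and the middle expression increases for $s<2\lambda^3$. Step 2 now gives $t>1/2$, so $ct=t^2/e>1/12>\lambda^5$. Also $C>3\ge e$.

- If $1-1/e>3c$, then $EI_1$ takes $V=C$ to $V>2$. So $EI_1R^2I_1$ is a cycle.
- Otherwise $e\le1/(1-3c)<2.61$, and $c+t(1+2c)<\lambda^3(1+2.61\cdot1.42)<1$. This says that $C/e-1>2c$, so $EI_0$ takes $V=C$ to $V>2$. Then $EI_0R^2I_1$ is a cycle.

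Either cycle has five moves and factor $ct$, contradicting (C).

*Step 6: conclusion.* We now have $1/2\le s<0.534$. By (7), $c>1-2\lambda^2=0.3038$. Thus $t>\lambda^3$, and $t>1/2$ by Step 2. We use twice that, from a state with $V>2$, the word $RO_0$ is allowed and ends with $v$ equal to the length of the simplex at that state.

If $e>1+2c$, then $RI_0$ takes $\sigma$ to a state with length $cs$ and $V>2$, because also $1/s>1+2c$. So $RI_0RO_0$ ends with $v=cs>0.15>\lambda^4$.

If $t(1+2c)<1$, then $I_0EI_0$ takes $\sigma$ to a state with length $cts$ and $V>2$. So $I_0EI_0RO_0$ ends with $v=cts>0.075>\lambda^5$.

Both contradict (S). Therefore
$$\frac1{c(1+2c)}\le e\le1+2c. \tag{9}$$
This gives $\sqrt c\,(1+2c)\ge1$, that is, $\sqrt c\ge\tau$. By (5) for the cycle $RI_1$, we have $\kappa^\circ\ge\sqrt c\ge\tau$. If $\kappa^\circ=\tau$, then $c=\tau^2$ and both bounds in (9) equal $1/\tau$. ∎

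**Note 4:** The hypothesis $r=1$ cannot be dropped, although the gain we can exhibit is tiny. Take $(c,o,r,e)=(0.3729,\,0.585,\,0.9,\,1.47385)$ and use the following types:

- type 3: $V\le r/c$;
- type 2: $V\le1.71$;
- type 1: $V\le1.71c$ and $U\le r$;
- type 0: $U\le0.17$ and $L\le0.39$.

A contraction must occur, since $e>1$ and every $R$ is followed by one. It leads to a state of type at most 3. Substitution in Table 1 shows that the type can thereafter be lowered by 2 at each $E$ and by 1 at each $R$, does not rise at an outside contraction, and rises by at most 1 at an inside contraction. Matching each $E$ with two inside contractions and each $R$ with one, up to a bounded deficit, gives
$$\kappa\le\max\{c,\ o,\ (rc)^{1/2},\ (ec^2)^{1/3}\}<0.5896<\tau.$$

We now allow arbitrary rules. Part (a) below is the analogue of Kiefer's theorem. By Lemma 3(a), the bracket measures real uncertainty about $x^*$, even within $\mathcal C$.

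**Theorem 3.** *(a) For every rule, every finite state and every $k\ge0$, some $k$ allowed moves leave a bracket of length at least $(\ell+v)/N_{2k+2}$. Conversely, for every $k$ and $\epsilon>0$ there are a rule and a finite state such that any $k$ allowed moves leave a bracket of length at most $(1+\epsilon)(\ell+v)/N_{2k+2}$.*

*(b) Every rule has $\kappa^\circ\ge\psi^{-2}$, and some rule has $\kappa=\psi^{-2}$.*

*(c) Every rule in which $r$ is constant has $\kappa^\circ\ge1/2$.*

**Proof.** Table 1 gives four facts about any finite state.

(P1) $\ell$ is at most the bracket length of some successor. Use $I_1$ if it is allowed and $I_0$ otherwise.

(P2) If $v\le rs$, the successor under $I_0$ has $v'=v$.

(P3) If $u>rs$, the successor under $O_0$ has $v'=\ell$.

(P4) If $v>rs$, the successor under $R$ has $\ell'=rs$ and $u'=v-rs$. Also, $v-rs$ is at most the bracket length of the successor under $E$ if $es<v$, and of the successor under $R$ otherwise.

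Call a state *$k$-short* if, under the rule in force from then on, any $k$ allowed moves leave a bracket of length at most 1. The successors of a $k$-short state are $(k-1)$-short.

*Lower bounds in (a) and (b).* We show by induction that a $k$-short state satisfies
$$\ell\le N_{2k},\qquad v\le N_{2k+1},\qquad \ell+v\le N_{2k+2}. \tag{10}$$
This is clear for $k=0$. For $k\ge1$, (P1) gives $\ell\le N_{2k}$. If $v\le rs$, then (P2) gives $v\le N_{2k-1}$, and (10) follows. If $v>rs$, then (P3) gives $\ell\le N_{2k-1}$ and (P4) gives
$$v=rs+(v-rs)\le N_{2k-2}+N_{2k}=N_{2k+1}.$$
Hence $\ell+v\le N_{2k-1}+N_{2k+1}=N_{2k+2}$.

By scaling, (10) proves the first statement of (a). Since $N_j\le\psi^j$, Lemma 4 gives $\kappa^\circ\ge\psi^{-2}$.

*Upper bounds in (a) and (b).* Let $(n_j)$ be a positive, strictly increasing sequence with $n_j=n_{j-1}+n_{j-3}$. Define two classes of finite states:
$$X_k:\ \ \ell\le n_{2k-1}\le s,\ \ v\le n_{2k+1};\qquad\quad Z_k:\ \ \ell\le n_{2k}\le s,\ \ v\le n_{2k-1}.$$
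In both classes $\ell+v\le n_{2k+2}$. Up to scale, the current state is determined by the starting state and the moves made, so a rule may use it.

In $X_k$, choose the coefficients so that
$$cs=os=n_{2k-3},\qquad rs=n_{2k-2},\qquad es=n_{2k-2}+n_{2k-3}.$$
They satisfy (1). The move $R$ leads to $Z_{k-1}$. The move $E$ leads to $X_{k-1}$, since $n_{2k+1}-es=n_{2k-1}$. Every contraction leads to $X_{k-1}$, since it gives $v'\le\max\{\ell,rs\}\le n_{2k-1}$.

In $Z_k$, choose $cs=n_{2k-3}$, $rs=u$, $o=r/2$ and $e=2r$. Only inside contractions are allowed. They lead to $X_{k-1}$, since $n_{2k}-n_{2k-3}=n_{2k-1}$.

For (a), take $n_{-1}=\delta\in(0,1)$, $n_0=1$ and $n_1=1+\delta$. Start from $s=\ell=n_{2k-1}$ and $v=u=n_{2k+1}$. Then $k$ moves shorten the bracket from $n_{2k+2}$ to at most $n_2$, and $n_{2k+2}/n_2\to N_{2k+2}$ as $\delta\to0$.

For (b), use the standard coefficients up to and including the first contraction. The state then has $v\le u\le2s<\psi^2s$. It therefore lies in $X_0$ for the sequence $n_j=s\psi^{j+1}$, indexed by all integers $j$. After $m$ more moves of the above scheme, the bracket has length at most $s\psi^{3-2m}$.

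*Proof of (c).* We show that a $k$-short state has $v\le2^k$ and $\ell+v\le3\cdot2^{k-1}$, after which Lemma 4 applies as before. For $k\le1$ this follows from (10). Let $k\ge2$ and $q=2^{k-2}$. By induction, successors have $v'\le2q$ and bracket length at most $3q$. Their successors have $v''\le q$ and bracket length at most $3q/2$.

If $v\le rs$, then (P1) and (P2) give $\ell\le3q$ and $v\le2q$, which suffices. If $v>rs$, then $\ell\le2q$ by (P3), and we need $v\le4q$.

- If $v-rs>r^2s$, then (P3), applied to the successor under $R$, gives $rs\le q$. Also $v-rs\le3q$ by (P4).
- If $v-rs\le r^2s$, then (P1), applied to the successor under $R$, gives $rs\le3q/2$. The successor that bounds $v-rs$ in (P4) has $v'\le r^2s\le rs'$. By (P1) and (P2), its bracket has length at most $5q/2$.

In both cases $v\le4q$. ∎

Thus the optimal reduction factors $3,8,21,55,\ldots$ of Fibonacci search with $2,4,6,8,\ldots$ evaluations become $3,6,13,28,\ldots$ for the NM algorithm. This loss comes from the pattern of comparisons in Algorithm 1, and no rule for the coefficients removes it.

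## 7 Some Numerical Comparisons

Table 2 lists the rates, together with the asymptotic worst-case number $1/\log_{10}(1/\kappa)$ of iterations per decimal digit. The entries are computed from the theorems and are not experimental.

| Method | Rate | Iterations per digit |
|---|---|---|
| Standard NM algorithm | $2^{-1/2}\approx0.7071$ | 6.64 |
| NM-GS | $\alpha\approx0.6180$ | 4.78 |
| Best constant rule with $r=1$ | $\tau\approx0.5898$ | 4.36 |
| Best rule | $\psi^{-2}\approx0.4656$ | 3.01 |
| Golden-section search, per two evaluations | $\alpha^2\approx0.3820$ | 2.39 |

Table 2: Exact worst-case rates in one variable.

NM-GS needs about 28% fewer iterations per digit than the standard algorithm. The coefficients $(c,o,r,e)=(\tau^2,\tau,1,1/\tau)\approx(0.3478,\,0.5898,\,1,\,1.6956)$ save about 9% relative to NM-GS, and no constant choice with isometric reflection saves more.

We have not determined the best constant rule when $r$ is arbitrary. Theorem 3(c) and Note 4 place the infimum of the rates between $1/2$ and $0.5896$. The functions of Lemma 2 are flat at their minimum points, so faster convergence is not excluded when $f''(x^*)>0$. Finally, we have counted iterations, and an implementation that stores old function values could skip some evaluations.
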